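# Exactness and Degree Bounds for a Semidefinite Stability Test of Constant-Coefficient 1D PDEs with Periodic Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decay rates of PDEs with periodic boundary conditions can be certified by passing to a Partial Integral Equation (PIE) and solving a semidefinite program. However, feasibility of this program has been established only as a sufficient condition for stability. This paper determines exactly what the program can prove for linear, 2nd-order, 1D periodic systems with constant coefficients, with convergence measured either to zero or to the spatial mean. A rate can be certified at some polynomial degree if and only if it holds, with a common gain, for all periods near the given one. No parabolicity or hyperbolicity is assumed. In particular, every rate below the optimal one can be certified. Next, for the scalar reaction-diffusion equation, it is shown that the optimal rate of convergence to the mean is never certified, and that the shortfall at total degree $d$ is $d^{-4d}e^{O(d)}$. Finally, two-species systems are given for which certifying any positive rate requires a degree at least proportional to a prescribed mode number.

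## I. INTRODUCTION

When a process on a large domain is modeled with periodic boundary conditions, the period is usually chosen by the modeler, and stability properties depend on this choice. For example, consider the heat equation

$$\mathbf u_t(t,x)=\mathbf u_{xx}(t,x),\qquad x\in(-\ell,\ell),$$

with periodic conditions. Solutions converge to their mean with rate $\pi^2/\ell^2$. Thus the rate $\pi^2$ is valid for $\ell=1$, but is lost as soon as the interval is lengthened.

Jagt, Chernyshenko and Peet [1] showed how to certify such rates without expanding solutions in a basis. They represent the PDE as a Partial Integral Equation (PIE), and pose stability as a linear inequality on Partial Integral (PI) operators. Writing positive operators as sums of squares of bounded degree [2], [3] turns this inequality into a Semidefinite Program (SDP). For the heat equation with $\ell=1$, they report the rate $9.8690$, compared with $\pi^2\approx9.8696$. Later work treats several spatial variables [4], other notions of stability [5], and well-posedness [6], again through sufficient conditions.

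More is known about some related methods. Integral inequalities can be verified by SDP using polynomial multipliers [7] or Legendre expansions [8], and sum-of-squares bounds converge for several classes of variational problems, including eigenvalue problems [9]. For time-delay systems, Legendre approximation converges faster than geometrically and yields a necessary and sufficient stability test [10]. However, these results do not identify the rates that the test of [1] can certify, or limit its accuracy at a given degree.

This leaves three questions. First, which positive operators are sums of squares? Second, does a stable system have a Lyapunov operator with polynomial kernels? The Kreiss matrix theorem [11] gives a Lyapunov matrix for each wave number, but not one depending polynomially on a parameter. Finally, how large must the degree be?

We address these questions for periodic systems with constant coefficients. The main observation is that a certificate of finite degree also proves its inequality at wave numbers close to the Fourier modes, although the boundary conditions exclude those wave numbers. After stating the SDP in Sec. III, we show in Sec. IV that this is the only obstruction to certifying a translation-invariant PI operator. In Sec. V, we deduce that the SDP proves exactly those decay estimates that hold uniformly under small changes of the period (Thm. 13). In Sec. VI, we show that the shortfall for the reaction-diffusion example of [1] is $d^{-4d}e^{O(d)}$ at total degree $d$ (Thm. 17), and give examples requiring large degree (Thm. 18).

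The proofs use Kato's reduction process [12], the matrix Positivstellensatz of Scherer and Hol [13], and classical properties of Padé approximants [14]. The description of sums of squares by local conditions is analogous to Scheiderer's results for real curves [15].

## II. NOTATION

Let $L_2^n:=L_2^n[-1,1]$. We allow complex values, with $\langle f,h\rangle:=\int_{-1}^1f^*h\,dx$ and norm $\|\cdot\|$. Let $\mathcal M$ map a function to its spatial mean, and let $L^n_{2,0}:=\ker\mathcal M$. On $L_{2,0}^n$, the periodic antiderivative with mean zero is

$$(\mathcal Jv)(x):=\int_{-1}^xv(\theta)\,d\theta+\frac12\int_{-1}^1\theta v(\theta)\,d\theta .$$

Put $\mathcal Z:=i\mathcal J$ and $e_\xi(x):=e^{i\xi(x+1)}$. For $\xi\in\pi\mathbb Z\setminus\{0\}$, we have $e_\xi(\pm1)=1$ and $\mathcal Ze_\xi=\xi^{-1}e_\xi$. Thus $\mathcal Z$ is self-adjoint, with spectrum

$$\Lambda:=\{0\}\cup\{1/(\pi k)\mid k\in\mathbb Z\setminus\{0\}\}.$$

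The variable $s$ is real and represents an inverse wave number. Positive constants $c,C$ may change between occurrences, but never depend on the degree $d$. We use two published results.

**(F1)** (Markov–Lukács, [16, Sec. 1.21].) A real polynomial of degree at most $2m$ that is nonnegative on $[-b,b]$ equals $\sigma_0+(b^2-x^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of polynomials of degree at most $m$.

**(F2)** (Scherer–Hol, [13].) Let $g_1,\dots,g_r\in\mathbb R[s]$, with $g_1=b-s^2$ and $b>0$. If a Hermitian matrix polynomial $W$ is positive definite wherever all $g_j\ge0$, then $W=F_0^*F_0+\sum_jg_jF_j^*F_j$ for rectangular matrix polynomials $F_j$. The Hermitian case follows from the real symmetric one by passing to the real form of $W$.

## III. THE STABILITY TEST AS A SEMIDEFINITE PROGRAM

For arbitrary $A_0,A_1,A_2\in\mathbb R^{n\times n}$, consider

$$\mathbf u_t=A_0\mathbf u+A_1\mathbf u_x+A_2\mathbf u_{xx},\qquad \mathbf u(t,-\ell)=\mathbf u(t,\ell),\quad \mathbf u_x(t,-\ell)=\mathbf u_x(t,\ell).\tag{1}$$

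As in [1], solutions are differentiable in time and have two spatial derivatives in $L_2$. Throughout, $\mathcal S$ is either $0$ or the mean $\mathcal M$ over the interval.

**Definition 1.** The PDE (1) is *stable with rate* $\alpha\in\mathbb R$ *and gain* $M$ if all solutions satisfy

$$\|(I-\mathcal S)\mathbf u(t)\|\le Me^{-\alpha t}\|(I-\mathcal S)\mathbf u(0)\|,\qquad t\ge0.$$

Define

$$B(s):=s^2(A_0+\alpha I)+isA_1-A_2 .$$

The Fourier coefficient of $e^{\alpha t}\mathbf u$ at wave number $1/s$ evolves under $s^{-2}B(s)$. By Parseval's identity, stability for $\mathcal S=\mathcal M$ is therefore equivalent to

$$\|e^{tB(s)}\|\le M,\qquad t\ge0,\quad s\in\ell\Lambda,\tag{2}$$

where $s=0$ is included by continuity. For $\mathcal S=0$, we also need $\|e^{t(A_0+\alpha I)}\|\le M$, which does not involve $\ell$.

We apply the test of [1] at $\ell=1$. The fundamental state is $\mathbf v=(v_0,\mathbf v_1)=(\mathcal M\mathbf u,\mathbf u_{xx})$. It lies in $Y:=\ker\mathcal K$, where $\mathcal K\mathbf v:=\int_{-1}^1\mathbf v_1dx$. On $Y$, the operators defining the PIE are

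$$\mathcal T\mathbf v=v_0+\mathcal J^2\mathbf v_1,\qquad \mathcal A\mathbf v=A_0v_0+(A_0\mathcal J^2+A_1\mathcal J+A_2)\mathbf v_1 .$$

Let $\tilde{\mathcal T}:=(I-\mathcal S)\mathcal T$ and $\tilde{\mathcal A}:=(I-\mathcal S)\mathcal A$. For a self-adjoint PI operator $\mathcal P$, put

$$\mathcal Q:=-\tilde{\mathcal A}^*\mathcal P\tilde{\mathcal T}-\tilde{\mathcal T}^*\mathcal P\tilde{\mathcal A}-2\alpha\tilde{\mathcal T}^*\mathcal P\tilde{\mathcal T}.$$

For $\mathbf v=(0,\mathbf v_1)\in Y$, this gives

$$\langle\mathbf v,\mathcal Q\mathbf v\rangle=-2\operatorname{Re}\langle\mathcal Z^2\mathbf v_1,\mathcal PB(\mathcal Z)\mathbf v_1\rangle.\tag{3}$$

The inequality in [1, Sec. V] requires $\mathcal P\succeq\epsilon^2I$ and $\mathcal Q-\mathcal{XK}-\mathcal K^*\mathcal X^*\succeq0$. Positivity is enforced using the following cone.

**Definition 2.** A PI operator with values in $L_2$ has *degree at most* $d$ if it takes the form

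$$(\mathcal R\mathbf v)(x)=R(x)v_0+R_0(x)\mathbf v_1(x)+\int_{-1}^xR_1(x,\theta)\mathbf v_1(\theta)d\theta+\int_{-1}^1R_2(x,\theta)\mathbf v_1(\theta)d\theta$$

with polynomials of total degree at most $d$. The component $v_0$ may be absent. The cone $\Sigma_d$ consists of the self-adjoint operators whose quadratic form is a finite sum

$$\sum_j\int_{-1}^1g_j(x)\,|(\mathcal R_j\mathbf v)(x)|^2dx,\qquad g_j\in\{1,\,1-x^2\},\quad\deg\mathcal R_j\le d.$$

This is the positive-matrix parameterization of [2], [3], with monomials selected by total degree. Other exhaustive selections affect only the quantitative results. Complex factors may be used for a real operator, since $|\mathcal R\mathbf v|^2=|(\operatorname{Re}\mathcal R)\mathbf v|^2+|(\operatorname{Im}\mathcal R)\mathbf v|^2$ for real $\mathbf v$.

**Definition 3.** We say that $\mathrm{SDP}_d(\alpha)$ is *feasible* if there exist $\epsilon>0$ and real PI operators $\mathcal P,\mathcal X$ such that

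$$\mathcal P-\epsilon^2I\in\Sigma_d,\qquad\mathcal Q-\mathcal{XK}-\mathcal K^*\mathcal X^*\in\Sigma_d.$$

We write $\alpha_d$ for the supremum of the feasible rates.

The second condition can be met exactly when the form of $\mathcal Q$ agrees on $Y$ with that of some $\mathcal W\in\Sigma_d$. Indeed, given such a $\mathcal W$, let $\mathcal K^+:=\mathcal K^*(\mathcal{KK}^*)^{-1}$ and take $\mathcal X:=(I-\frac12\mathcal K^+\mathcal K)(\mathcal Q-\mathcal W)\mathcal K^+$.

## IV. CERTIFICATES OF POSITIVITY FOR PERIODIC OPERATORS

For a Hermitian matrix polynomial $W$, the operator $W(\mathcal Z)$ is positive semidefinite if and only if $W\succeq0$ on $\Lambda$. In this section, we determine when this positivity has a certificate.

**Definition 4.** We write $W\in\mathbf C_d$ if the form $\langle v,W(\mathcal Z)v\rangle$ agrees on $L_{2,0}^n$ with that of an element of $\Sigma_d$. Let $\mathbf C:=\bigcup_d\mathbf C_d$.

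We proceed in two steps:

1. In Subsec. IV-A, we show that each certificate proves positivity on a neighbourhood of $\Lambda$.
2. In Subsec. IV-B, we show that positivity on any neighbourhood of $\Lambda$ can be certified.

### A. The Wave Numbers Covered by a Certificate

For a polynomial $f$, let

$$I_sf:=\sum_{j\ge0}(-1)^j(-is)^{j+1}f^{(j)}.$$

This is polynomial in $s$, and $(e_\xi I_sf)'=e_\xi f$ when $s=1/\xi$.

**Definition 5.** For $g\in\{1,1-x^2\}$ and complex polynomials $p,q$, let

$$\Gamma_s^g(p,q):=\int_{-1}^1g\,(|p|^2+|q|^2)\,dx+2\operatorname{Re}\big[I_s(gp\bar q)\big]_{-1}^1 .$$

Let $\Omega_d$ be the set of $s\in\mathbb R$ such that $\Gamma^g_s(p,q)\ge0$ for both weights and all $p,q$ of degree at most $d$.

At the Fourier modes, this form is a squared norm:

$$\Gamma^g_{1/\xi}(p,q)=\int_{-1}^1g\,|pe_\xi+q|^2dx,\qquad\xi\in\pi\mathbb Z\setminus\{0\}.\tag{4}$$

The following lemma shows that a certificate of degree $d$ treats every point of $\Omega_d$ as a mode.

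**Lemma 6.** The set $\Omega_d$ contains a neighbourhood of $\Lambda$. Moreover, for each $\mathcal W\in\Sigma_d$ acting on $L_2^n$, there is a unique Hermitian matrix polynomial $\hat W$ such that

$$\langle ae_\xi,\mathcal Wae_\xi\rangle=2a^*\hat W(1/\xi)a,\qquad a\in\mathbb C^n,\quad\xi\in\pi\mathbb Z\setminus\{0\},$$

and $\hat W\succeq0$ on $\Omega_d$.

*Proof.* Each $\Gamma_s^g$ is a Hermitian form on a finite-dimensional space, continuous in $s$. It is positive definite at $s=0$ because $I_0=0$. By (4), it is positive definite at the other points of $\Lambda$, because $e_\xi$ is not a rational function. This proves the first statement.

Let $\mathcal R_j$ be the factors of $\mathcal W$. Evaluating their integrals using $I_s$ and $e_\xi(\pm1)=1$, we find

$$\mathcal R_j(ae_\xi)=\big(p_j(x,s)e_\xi(x)+q_j(x,s)\big)a,\qquad s=1/\xi.$$

Here $p_j,q_j$ are polynomial row vectors, independent of the mode and of degree at most $d$ in $x$. For all real $s$, define

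$$2a^*\hat W(s)a:=\sum_j\Gamma_s^{g_j}\big(p_j(\cdot,s)a,\;q_j(\cdot,s)a\big).$$

This is polynomial in $s$, nonnegative on $\Omega_d$, and has the required values by (4). It is unique because $\Lambda$ is infinite. ∎

### B. Constructing Certificates

Composition with $\mathcal J$ raises the degree of a PI operator by at most two. Hence, for any matrix polynomial $F$,

$$W\in\mathbf C_d\quad\Longrightarrow\quad F^*WF\in\mathbf C_{d+2\deg F}.\tag{5}$$

To obtain further certificates, we check that some elementary estimates are sums of squares. For quadratic forms in a scalar $v\in L_{2,0}$, write $\mathfrak a\le_d\mathfrak b$ if $\mathfrak b-\mathfrak a$ agrees on $L_{2,0}$ with the form of an element of $\Sigma_d$.

**Lemma 7.** Let $f,h$ be images of $v$ under PI operators of degree at most $d$.

1. We have $\pm2\operatorname{Re}\langle f,h\rangle\le_d\eta\|f\|^2+\eta^{-1}\|h\|^2$ for $\eta>0$.
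2. We have $\|af\|^2\le_{d+\deg a}\|a\|_\infty^2\|f\|^2$ for any polynomial $a$.
3. If $f'-i\omega f=h$ with $\omega\in\mathbb R$, then
$$\|f\|^2\le_{d+1}4|f(-1)|^2+16\|h\|^2,\qquad|f(1)|^2\le_{d+1}5|f(-1)|^2+17\|h\|^2.$$

*Proof.* The first statement follows by completing a square, and the second by applying (F1) to $\|a\|_\infty^2-|a|^2$. For the third, $(|f|^2)'=2\operatorname{Re}\bar fh$ gives

$$\|f\|^2=2|f(-1)|^2+2\operatorname{Re}\langle f,(1-x)h\rangle\le_{d+1}2|f(-1)|^2+\tfrac12\|f\|^2+8\|h\|^2.$$

The last estimate then follows from $|f(1)|^2=|f(-1)|^2+2\operatorname{Re}\langle f,h\rangle$. ∎

From now on, let $\zeta:=\mathcal Jv$ and $\gamma:=\zeta(\pm1)=\frac12\int_{-1}^1\theta v\,d\theta$. Both have degree one. The identity $\|v-3\gamma x\|^2=\|v\|^2-6|\gamma|^2$ and Lem. 7 give

$$|\gamma|^2\le_2\|v\|^2,\qquad\|\zeta\|^2\le_217\|v\|^2.\tag{6}$$

Thus $17-s^2\in\mathbf C_2$. The next lemma excludes any given point outside $\Lambda$.

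**Lemma 8.** For each real $\omega\notin\pi\mathbb Z$, there exists $C_\omega$ such that $C_\omega(1-\omega s)^2-s^2\in\mathbf C$.

*Proof.* Put $w:=\zeta'-i\omega\zeta=(I-\omega\mathcal Z)v$, and let $T$ be a Taylor polynomial of $e_\omega$ at $x=-1$. The function $f:=\zeta-\gamma T$ vanishes at $-1$. By Lem. 7, for large $d$,

$$|1-T(1)|^2|\gamma|^2\le_d34\|w\|^2+34\|T'-i\omega T\|^2|\gamma|^2.$$

As $\deg T\to\infty$, we have $T(1)\to e^{2i\omega}\ne1$ and $\|T'-i\omega T\|\to0$. Hence $|\gamma|^2\le_dC\|w\|^2$ for some $d$. Applying Lem. 7 to $\zeta$ now gives $\|\zeta\|^2\le_dC_\omega\|w\|^2$. ∎

These certificates suffice to describe $\mathbf C$.

**Theorem 9.** A Hermitian matrix polynomial $W$ belongs to $\mathbf C$ if and only if $W\succeq0$ on a neighbourhood of $\Lambda$ in $\mathbb R$.

*Proof.* Necessity follows from Lem. 6. Conversely, suppose that $W\succeq0$ on an open set $U\supset\Lambda$. By (5), we may remove polynomial congruence factors from $W$. A unimodular congruence splits off the kernel of $W$ over $\mathbb C(s)$, so we may assume that $\det W\not\equiv0$.

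Suppose that $W(s_0)$ is singular for some $s_0\in U$. After a constant congruence, its first row and column vanish. The entry $W_{11}$ is nonnegative on both sides of $s_0$, so it is divisible by $(s-s_0)^2$. We can therefore remove $\operatorname{diag}(s-s_0,1,\dots,1)$ from both sides of $W$. This preserves semidefiniteness on $U$ and lowers $\deg\det W$. After finitely many steps, $W\succ0$ on $U$.

By Lem. 8, each point of $[-\sqrt{17},\sqrt{17}]\setminus U$ has a neighbourhood on which some scalar element of $\mathbf C$ is negative. By compactness, there are $g_1=17-s^2,g_2,\dots,g_r\in\mathbf C$ that are simultaneously nonnegative only within $U$. Now (F2) and (5) give $W\in\mathbf C$. ∎

For example, $1-\pi^2s^2$ is nonnegative on $\Lambda$, which is Wirtinger's inequality. Since it changes sign at $1/\pi$, it has no certificate of any degree.

## V. FEASIBILITY OF THE STABILITY TEST

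We now apply Thm. 9 to the SDP. For a Hermitian matrix function $H$, write

$$\mathscr LH:=-(B^*H+HB).$$

We call $B$ *uniformly stable* on a set if $\|e^{tB(s)}\|$ is bounded over all $t\ge0$ and all $s$ in that set.

### A. A Polynomial Lyapunov Matrix

We need a polynomial $H\succ0$ with $\mathscr LH\succeq0$. Uniform approximation alone does not provide one, since $\mathscr LH$ must be singular wherever $B$ has an imaginary eigenvalue. We first obtain a local normal form, using the reduction process of [12, Ch. II].

**Lemma 10.** Let $B$ be analytic near $s_0\in\mathbb R$, and uniformly stable on a set accumulating at $s_0$ from both sides. Then, near $s_0$, there is an analytic invertible $V$ such that

$$V^{-1}BV=\operatorname{diag}(B_1,B_2),\qquad B_2+B_2^*\preceq-c(s-s_0)^{2m}I,$$

where $m\ge1$ is an integer and $B_1$ is diagonal with imaginary entries. Either block may be absent. In particular, $B$ is uniformly stable near $s_0$.

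*Proof.* We use induction on the dimension $n$. Let $\omega(s):=\frac1n\operatorname{Im}\operatorname{tr}B(s)$. If $B\equiv i\omega I$, there is nothing to prove. Otherwise, write

$$B=i\omega I+(s-s_0)^rG(s),$$

where $r\ge0$ and $G(s_0)\neq0$ has real trace. Rescaling time and letting $s\to s_0$ from each side shows that both $G(s_0)$ and $(-1)^rG(s_0)$ generate bounded semigroups.

If $G(s_0)$ has two distinct eigenvalues, the Riesz projections of $G$ split $B$ analytically into smaller blocks, and the induction hypothesis applies to each.

Otherwise, the single eigenvalue of $G(s_0)$ is real. It is nonzero, since a nonzero nilpotent matrix generates an unbounded semigroup. It is therefore negative, and $r$ is even. A constant similarity then makes $G+G^*$ negative definite near $s_0$, as required. ∎

The normal form gives local analytic Lyapunov matrices. The following proposition replaces them by a single polynomial.

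**Proposition 11.** Let a matrix polynomial $B$ be uniformly stable on an open set $U\subset\mathbb R$, and let $U_0\subset U$ be compact. Then there is a Hermitian matrix polynomial $H$ with $H\succ0$ and $\mathscr LH\succeq0$ on $U_0$.

*Proof.* We first describe the undamped subspace by polynomials. Let $\varphi(s,z):=\det(zI+B(s)^*)$. Choose a polynomial matrix $N$ whose columns form a basis of the kernel of $\varphi(s,B(s))$ over $\mathbb C(s)$. Let $\Pi(s)$ be the orthogonal projection onto $(\operatorname{ran}N(s))^\perp$. For a Hermitian matrix $X$,

$$XN(s)=0\quad\Longrightarrow\quad X\succeq-\|X\|\,\Pi(s).\tag{7}$$

Fix $s_0\in U_0$ and apply Lem. 10. The roots of $\varphi(s,\cdot)$ are the reflections of the eigenvalues of $B(s)$ in the imaginary axis. Thus, for $s\ne s_0$ near $s_0$, the matrix $\varphi(s,B_1)$ is zero and $\varphi(s,B_2)$ is invertible. On a punctured neighbourhood, $\operatorname{ran}N(s)$ is therefore spanned by the columns of $V$ belonging to $B_1$. Consequently, $H_*:=(VV^*)^{-1}$ satisfies

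$$H_*\succ0,\qquad(\mathscr LH_*)N=0,\qquad\mathscr LH_*\succeq c(s-s_0)^{2m}\Pi\tag{8}$$

near $s_0$.

The equation $(\mathscr LH)N=0$ is a homogeneous linear system over $\mathbb R[s]$ in the real coordinates of $H$. By the Smith normal form, every analytic solution is a combination of polynomial solutions with analytic coefficients. Truncating these coefficients gives a polynomial solution that differs from $H_*$ by $O(|s-s_0|^{2m+1})$. By (7), it also satisfies (8) near $s_0$, with a smaller $c$.

Cover $U_0$ by finitely many such intervals $U_j$, with distinct centres $s_j$ and polynomial solutions $H_j\succeq cI$ on $U_j$. We may use a common exponent $m$. Put

$$\varpi:=\prod_j(s-s_j)^{2m},\qquad\tilde H_j:=\frac{\varpi}{(s-s_j)^{2m}}H_j.$$

On $U_0\cap U_j$, we have $\tilde H_j\succeq c\varpi I$ and $\mathscr L\tilde H_j\succeq c\varpi\Pi$. On $U_0\setminus U_j$, the same bounds hold with $-C$ in place of $c$, by (7).

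Choose polynomials $\psi_j$, positive on $U_0$, that closely approximate a continuous partition of unity subordinate to this cover. Then $H:=\sum_j\psi_j\tilde H_j$ satisfies $H\succeq\frac c2\varpi I$ and $\mathscr LH\succeq0$ on $U_0$. At the zeros of $\varpi$, we have $H(s_j)=\psi_j(s_j)\tilde H_j(s_j)\succ0$. ∎

### B. A Necessary and Sufficient Condition

We can now identify the estimates that the SDP proves. The operator $\mathcal P$ in the SDP is not assumed to be translation invariant.

**Theorem 12.** Let $\mathrm{SDP}_d(\alpha)$ be feasible for (1). Then $B$ is uniformly stable on bounded subsets of $\Omega_d$.

*Proof.* Apply Lem. 6 to $\mathcal P-\epsilon^2I$. By polarization, there is a Hermitian matrix polynomial $H$ with

$$\langle ae_\xi,\mathcal Pbe_\xi\rangle=2a^*H(1/\xi)b$$

at all nonzero modes, and $H\succeq\epsilon^2I$ on $\Omega_d$.

Next, apply Lem. 6 to the second certificate, with $v_0=0$. The terms containing $\mathcal X$ vanish at these modes, so by (3) the associated polynomial is $s^2\mathscr LH$. Hence $\mathscr LH\succeq0$ on $\Omega_d$, using continuity at its interior point $0$. It follows that $\|e^{tB(s)}\|^2\le\|H(s)\|/\epsilon^2$ on $\Omega_d$. ∎

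**Theorem 13.** Let $A_0,A_1,A_2\in\mathbb R^{n\times n}$, $\mathcal S\in\{0,\mathcal M\}$ and $\alpha\in\mathbb R$. The following are equivalent:

1. For $\ell=1$, $\mathrm{SDP}_d(\alpha)$ is feasible for some $d$.
2. There exist $\delta,M>0$ such that (1) is stable with rate $\alpha$ and gain $M$ for every $\ell\in(1-\delta,1+\delta)$.

*Proof.* Suppose that statement 1 holds. Since $\Lambda$ is compact, Lem. 6 gives $\ell\Lambda\subset\Omega_d$ for all $\ell$ near $1$. By Thm. 12, (2) holds for these $\ell$ with a common gain. If $\mathcal S=0$, evaluating the inequalities at constant functions also gives a Lyapunov matrix for $A_0+\alpha I$. This proves statement 2.

Conversely, suppose that statement 2 holds. Then $B$ is uniformly stable on $\bigcup_{|\ell-1|<\delta}\ell\Lambda$. This set is a neighbourhood of $\Lambda$, because the intervals around $1/(\pi k)$ overlap for large $|k|$. By Prop. 11, there is a polynomial $H$ with $H\succ0$ and $\mathscr LH\succeq0$ on a symmetric compact neighbourhood of $\Lambda$. Since $B(-s)=\overline{B(s)}$, we may replace $H(s)$ by $H(s)+\overline{H(-s)}$. The operator $H(\mathcal Z)$ is then real.

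If $\mathcal S=\mathcal M$, let $H_0:=I$. If $\mathcal S=0$, boundedness of $e^{t(A_0+\alpha I)}$ gives a real $H_0\succ0$ with $A_0^TH_0+H_0A_0+2\alpha H_0\preceq0$. Define

$$\mathcal P:=H_0\mathcal M+H(\mathcal Z)(I-\mathcal M).$$

For small $\epsilon$, Thm. 9 gives $H-\epsilon^2I\in\mathbf C$. Composing its certificate with $I-\mathcal M$ and adding $(H_0-\epsilon^2I)\mathcal M$ shows that $\mathcal P-\epsilon^2I\in\Sigma_d$ for some $d$.

On $Y$, the form of $\mathcal Q$ is the sum of $\langle\mathbf v_1,(s^2\mathscr LH)(\mathcal Z)\mathbf v_1\rangle$ and a nonnegative form in $v_0$. By Thm. 9, $s^2\mathscr LH\in\mathbf C$. Choosing $\mathcal X$ as after Defn. 3 proves statement 1. ∎

Lowering the rate slightly always provides the required robustness.

**Corollary 14.** In the setting of Thm. 13, let $\alpha_{\max}$ be the supremum of the rates with which (1) is stable for $\ell=1$. Every $\alpha<\alpha_{\max}$ is feasible at some degree. Hence $\alpha_d\to\alpha_{\max}$.

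*Proof.* For $\alpha<\alpha_{\max}$, the matrix $B$ is uniformly stable on $\Lambda$, and therefore near $0$ by Lem. 10. At each of the finitely many remaining points of $\Lambda$, it is Hurwitz, and thus uniformly stable nearby. Statement 2 of Thm. 13 follows. The same theorem gives $\alpha_d\le\alpha_{\max}$. ∎

## VI. DEGREE BOUNDS FOR TWO EXAMPLES

By Thm. 12, lower bounds on the size of $\Omega_d$ limit what can be certified at degree $d$. We use the following estimates, proved in Appx. A.

**Lemma 15.** There are absolute constants $c,C>0$ such that:

1. For all sufficiently large $d$, the set $\Omega_d$ contains every $s$ with $|s-1/\pi|\le C^{-d}d^{-4d}$.
2. For all $d\ge1$, the set $\Omega_d$ contains $[-c/d,c/d]$.

The first estimate is matched by the following certificate, constructed in Appx. B.

**Lemma 16.** There is an absolute constant $C$ such that, with $K_d:=\lceil C\sqrt d\,\rceil$ and $\varepsilon_d:=C^dd^{-4d}$,

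$$(1-\pi s)+K_d(1-\pi s)^2+\varepsilon_d\in\mathbf C_{d+2},\qquad d\ge13.$$

### A. Reaction-Diffusion Equation with Periodic BCs

Consider the example of [1, Sec. VI-A],

$$\mathbf u_t=\mathbf u_{xx}+\lambda\mathbf u,\qquad\ell=1,\quad\mathcal S=\mathcal M.\tag{9}$$

Its optimal rate is $\pi^2-\lambda$. At this rate, the operator inequality holds with $\mathcal P=I$. The next theorem measures the loss incurred by the SDP, optimized over all its variables.

**Theorem 17.** For (9), we have $\alpha_d<\pi^2-\lambda$ for every $d$. Moreover, there is an absolute constant $C$ such that, for all sufficiently large $d$,

$$C^{-d}d^{-4d}\;\le\;\pi^2-\lambda-\alpha_d\;\le\;C^dd^{-4d}.$$

*Proof.* Here $B(s)=(\lambda+\alpha)s^2-1$. By Thm. 12, $\lambda+\alpha_d\le s^{-2}$ for every nonzero $s\in\Omega_d$. Lem. 6 gives the strict inequality, and Lem. 15 gives the lower bound.

For the upper bound, let $D(d)$ be the least degree such that

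$$(1+3\varepsilon_d)^2-\pi^2s^2\in\mathbf C_{D(d)}.$$

This degree is finite by Thm. 9. We claim that $D(d)\le d+C\sqrt d$.

Fix a large $d$, and put $K:=K_d$, $\varepsilon:=\varepsilon_d$, $\eta:=1/(2K)$, $y:=1-\pi s$ and $\phi:=(1-y/2)^{4K}$. Then

$$y+3\varepsilon=\phi\,(y+Ky^2+\varepsilon)+h,\qquad h:=y\,[1-\phi(1+Ky)]+\varepsilon(3-\phi).\tag{10}$$

On $-\eta\le y\le2+\eta$, we have $\phi\le e<3$. For $-\eta\le y\le0$,

$$\phi(1+Ky)\ge(1-2Ky)(1+Ky)\ge1.$$

For $0\le y\le2+\eta$, we have $\phi\le e^{-Ky}$, and so $\phi(1+Ky)\le1$. Thus $h\ge0$ whenever $|\pi s|\le1+\eta$.

Let $d':=\lceil d/2\rceil$. For large $d$, we have $3\varepsilon_{d'}\le\eta$, whence $(1+\eta)^2-\pi^2s^2\in\mathbf C_{D(d')}$. By (F1), (5), Lem. 16 and (10),

$$b-\pi s\in\mathbf C_{\max\{D(d'),d\}+4K+2},\qquad b:=1+3\varepsilon.$$

Replacing $v$ by $\bar v$ gives the same conclusion for $b+\pi s$. The identity

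$$2b(b^2-\pi^2s^2)=(b+\pi s)^2(b-\pi s)+(b-\pi s)^2(b+\pi s)$$

now yields $D(d)\le\max\{D(d'),d\}+C\sqrt d$. The claim follows by induction, with a larger constant.

Finally, take $\mathcal P=I$ and $\lambda+\alpha=\pi^2/(1+3\varepsilon_d)^2$. On $Y$, the operator $\mathcal Q$ corresponds to

$$2s^2\big(1-(\lambda+\alpha)s^2\big)\in\mathbf C_{D(d)+2}.$$

The shortfall at degree $D(d)+2$ is therefore at most $6\pi^2\varepsilon_d$. For a given large degree $N$, we can choose $d=N-O(\sqrt N)$ with $D(d)+2\le N$. Then $\varepsilon_d\le C^NN^{-4N}$. ∎

### B. A Two-Species System with Periodic BCs

Although convergence is rapid for (9), other systems need a large degree before any decay can be certified. For an integer $k\ge1$, let $\kappa:=\pi(k+\frac12)$ and consider

$$\mathbf u_t=\begin{bmatrix}1&0\\0&4\end{bmatrix}\mathbf u_{xx}+\kappa^2\begin{bmatrix}3&-4\\4&-4\end{bmatrix}\mathbf u,\qquad\ell=1.\tag{11}$$

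After rescaling space and time, this is one fixed system on an interval of length $2\kappa$. Its neutral wave number lies halfway between the $k$th and $(k+1)$th Fourier modes.

**Theorem 18.** For every $k\ge1$ and $\mathcal S\in\{0,\mathcal M\}$, the PDE (11) is stable with rate $1$. However, if $\mathrm{SDP}_d(\alpha)$ is feasible for some $\alpha>0$ and $d\ge1$, then $d\ge ck$, where $c>0$ is absolute.

*Proof.* At wave number $\xi$, the system matrix has trace $-\tau$ and determinant $\Delta$, where

$$\tau=\kappa^2+5\xi^2,\qquad\Delta=4(\xi^2-\kappa^2)^2.$$

Its eigenvalues have real part at most $-\min\{\tau/2,\Delta/\tau\}$. For $\xi\in\pi\mathbb Z$, we have $\tau/2>1$ and

$$\Delta/\tau\ge\tfrac45(|\xi|-\kappa)^2\ge\pi^2/5>1.$$

For all but finitely many modes, the symmetric part of the matrix is at most $-I$. Hence (11) is stable with rate $1$.

At $\xi=\kappa$, the matrix is singular, so $B(1/\kappa)$ has the eigenvalue $\alpha/\kappa^2>0$. By Thm. 12, feasibility requires $1/\kappa\notin\Omega_d$. By Lem. 15, this forces $d>c\kappa$. ∎

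## VII. CONCLUSION

For 2nd-order periodic systems with constant coefficients, and convergence to zero or to the mean, the SDP form of the test in [1] proves exactly those decay estimates that hold uniformly for nearby periods. It therefore approaches the optimal rate for every such system. For the scalar reaction-diffusion equation, it never attains that rate, and the shortfall at total degree $d$ is $d^{-4d}e^{O(d)}$. For the two-species systems (11), certifying any decay requires a degree at least proportional to the rescaled length of the domain. Variable coefficients and other boundary conditions are not covered by these results.

## APPENDIX A. PROOF OF LEMMA 15

For a polynomial $f=\sum_jf_jx^j$ of degree at most $N$, put $|f|_1:=\sum_j|f_j|$. Then

$$|f'|_1\le N|f|_1,\qquad|f|_1\le C^{N+1}\|f\|_{L_2[-1/2,1/2]}.\tag{12}$$

The second bound follows by expansion in Legendre polynomials. Fix a weight $g$ and polynomials $p,q$ of degree at most $d$.

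*Proof of statement 1.* Define

$$E:=pe_\pi+q,\qquad A:=\sum_mm!\,(|p_m|+|q_m|),\qquad\mu:=\max_{j\le2d+1}|E^{(j)}(0)|.$$

By (4), $\Gamma:=\Gamma^g_{1/\pi}(p,q)=\int g|E|^2dx$. We first bound $A$ in terms of $\Gamma$. For large $|z|$, the Laplace transform of $E$ gives

$$\sum_{j\ge0}\frac{E^{(j)}(0)}{z^{j+1}}=\sum_{m=0}^d\left(\frac{m!\,q_m}{z^{m+1}}-\frac{m!\,p_m}{(z-i\pi)^{m+1}}\right)=\frac{P(z)}{z^{d+1}(z-i\pi)^{d+1}}.$$

The polynomial $P$ is determined by the terms with $j\le2d+1$ on the left, and $|P|_1\le C^d\mu$. Cauchy's formula on the unit circles about $0$ and $i\pi$ therefore gives $A\le C^d\mu$.

By Leibniz' rule, $|E^{(j)}(0)|\le(1+\pi)^jA$ for all $j$. Thus, on $[-1,1]$, the function $E$ differs from its Taylor polynomial of degree $3d$ by at most $C^dA/(3d)!$. Applying (12) to that polynomial yields

$$A\le C^d(2d+1)!\left(\sqrt\Gamma+\frac{A}{(3d)!}\right).$$

For large $d$, the last term can be absorbed on the left. Hence $A^2\le C^dd^{4d}\,\Gamma$.

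Now let $f:=gp\bar q$. The multinomial theorem gives $\sum_jj!\,|f_j|\le C^dA^2$, and so $\sum_j|f^{(j)}(\pm1)|\le C^dA^2$. By the definition of $I_s$, for $|s|\le1$,

$$|\Gamma_s^g(p,q)-\Gamma|\le|s-1/\pi|\,C^dA^2\le|s-1/\pi|\,C^dd^{4d}\,\Gamma.$$

This proves statement 1.

*Proof of statement 2.* Let $s=1/\xi$ with $0<|s|\le1/(4d+4)$, and put

$$f:=gp\bar q,\qquad F:=I_sf,\qquad m_0:=\int_{-1/2}^{1/2}g\,(|p|^2+|q|^2)\,dx.$$

By (12), $|F|_1\le|f|_1\le C^dm_0$.

Let $\chi$ be continuous, zero on $[-\frac12,\frac12]$, and equal to $e^{\mp i\xi}$ at $\pm1$. On each of the two outer intervals, take $\chi'$ to be a constant multiple of $((1-|x|)(|x|-\frac12))^d$. Then $|\chi|\le1$, and

$$[F]_{-1}^1=[\chi Fe^{i\xi x}]_{-1}^1=\int_{-1}^1\chi fe^{i\xi x}dx+\int_{-1}^1\chi'Fe^{i\xi x}dx.$$

Twice the modulus of the first integral is at most $\int_{|x|>1/2}g(|p|^2+|q|^2)dx$.

On each outer interval, $\chi'F$ is a polynomial of degree at most $4d+2$, with $|\chi'F|_1\le C^dm_0$ and zeros of order at least $d$ at both ends. Integrating by parts $d$ times bounds the second integral by $(Cd|s|)^dm_0$. Consequently,

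$$\Gamma_s^g(p,q)\ge\big(1-2(Cd|s|)^d\big)m_0\ge0$$

for $|s|\le c/d$ with $c$ small enough. ∎

## APPENDIX B. PROOF OF LEMMA 16

Let $\zeta,\gamma$ be as in Subsec. IV-B, and put $w:=\zeta'-i\pi\zeta=(I-\pi\mathcal Z)v$ and $E(x):=e^{i\pi x}$. We construct an operator of degree $d+1$ that nearly annihilates the first Fourier mode, and then complete its square.

**Step 1: The Padé approximant.** Let

$$\Theta(t):=\sum_{j=0}^d\frac{(2d-j)!\,d!}{(2d)!\,j!\,(d-j)!}\,t^j.$$

This polynomial satisfies $t\Theta''-(t+2d)\Theta'+d\Theta=0$ and the classical remainder formula [14]

$$\Theta(-t)e^t-\Theta(t)=\frac{(-1)^dt^{2d+1}}{(2d)!}\int_0^1e^{tu}u^d(1-u)^ddu.$$

Set $p(x):=\Theta(-i\pi x)$ and $q(x):=\Theta(i\pi x)$. Then $q=\bar p$ for real $x$, and

$$q-pE=O(x^{2d+1}),\qquad\|q-pE\|^2\le C^dd^{-4d}.\tag{13}$$

We also need the known fact that the zeros of $\Theta$ have modulus at least $d+1$. To verify it, let $t_0$ be a zero of least modulus. By the differential equation, all zeros are simple and

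$$t_0+2d=2\sum_{t_j\ne t_0}\frac1{1-t_j/t_0}.$$

Each fraction has real part at most $\frac12$, so $\operatorname{Re}t_0\le-(d+1)$. Factoring $p$ and $q$ now gives, for complex $x$,

$$e^{-2\pi\rho}\le|p(x)|,|q(x)|\le e^{\pi\rho},\qquad|x|\le\rho\le\frac d{2\pi}.\tag{14}$$

**Step 2: An exact identity.** Let $\Psi$ be the polynomial solution of $\Psi'-i\pi\Psi=q^2$. It has degree $2d$, and

$$\Psi(0)=\frac{i\beta}\pi,\qquad\beta:=\sum_{j\ge0}(\Theta^2)^{(j)}(0).$$

We have $0\le\Theta^{(j)}(0)\le2^{-j}e^{-j(j-1)/(4d)}$. Leibniz' rule gives $(\Theta^2)^{(j)}(0)\le e^{-j(j-2)/(8d)}$, whence $1\le\beta\le C\sqrt d$.

Let $\Phi_0(x):=\int_0^xpq\,d\theta$, which is a real polynomial, and put $\Phi:=\Phi_0+i\beta/\pi$. Since $(\Psi/E)'=q^2/E$, (13) gives

$$\Psi=\Phi E+O(x^{2d+1}).\tag{15}$$

Define $f:=p\zeta+\gamma q$, which has degree at most $d+1$ as an operator on $v$. We have

$$(\Phi_0|\zeta|^2)'=|p|^2|\zeta|^2+2\Phi_0\operatorname{Re}\bar\zeta w,\qquad(\bar\Psi\zeta)'=p\bar q\,\zeta+\bar\Psi w.$$

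Integrating and using $\zeta(\pm1)=\gamma$, we obtain

$$\|f\|^2+2\operatorname{Re}\langle\Phi_0\zeta+\gamma\Psi,w\rangle=\nu|\gamma|^2$$

for a constant $\nu$ independent of $v$. Taking $\zeta=-E$, for which $\gamma=1$ and $w=0$, shows that $\nu=\|q-pE\|^2$. Since $i\zeta=\mathcal Zv$, it follows that

$$\frac{2\beta}\pi\operatorname{Re}\langle\mathcal Zv,w\rangle+\nu|\gamma|^2=\|f\|^2+2\operatorname{Re}\langle\Phi\zeta+\gamma\Psi,w\rangle.\tag{16}$$

**Step 3: Reducing the degree.** The last term in (16) contains a factor of degree about $2d$, which we now split. Let $a$ be the Taylor polynomial of $\Phi/p$ of degree $d$ at $0$, and write

$$\Phi-ap=\sum_{m=d+1}^{2d+1}r_mx^m.$$

Apply Cauchy's estimates using (14), first with $\rho=2$ and then with $\rho=d/(2\pi)$. For $d\ge13$, this gives

$$\|a\|_\infty\le C\beta,\qquad|r_m|\le C^dd^{-m}.\tag{17}$$

Let $T_j$ be the Taylor polynomial of $E$ of degree $j$ at $0$, with $T_{-1}:=0$, and put $z_j:=\zeta+\gamma T_j$. Then

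$$\Phi\zeta+\gamma\Psi=af+\sum_{m=d+1}^{2d+1}r_mx^mz_{2d-m}.$$

Indeed, the coefficients of $\zeta$ agree by definition. The coefficients of $\gamma$ are polynomials of degree at most $2d$, and both equal $\Phi E+O(x^{2d+1})$ by (13) and (15).

The right-hand side of (16) is therefore

$$\|f\|^2+2\operatorname{Re}\langle f,\bar aw\rangle+\sum_{m=d+1}^{2d+1}2\operatorname{Re}\langle r_mx^{m-d}z_{2d-m},\,x^dw\rangle,$$

in which every factor has degree at most $d+2$. Applying Lem. 7 gives

$$0\le_{d+2}\frac{2\beta}\pi\operatorname{Re}\langle\mathcal Zv,w\rangle+\nu|\gamma|^2+(\|a\|_\infty^2+1)\|w\|^2+(d+1)\sum_m|r_m|^2\|z_{2d-m}\|^2.\tag{18}$$

**Step 4: Bounding the remainder.** For $0\le j<d$,

$$z_j'-i\pi z_j=w-i\pi\gamma\frac{(i\pi x)^j}{j!},\qquad z_j(-1)=\gamma\big(T_j(-1)-E(-1)\big).$$

By Lem. 7, Taylor's theorem and (6),

$$\|z_j\|^2\le_{d+2}C\big(\|w\|^2+\tau_j^2\|v\|^2\big),\qquad\tau_j:=\pi^j/j!.$$

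By (6), this also holds for $j=-1$ with $\tau_{-1}:=1$. In all cases $\tau_j\le e^{\pi d}d^{-j}$. Hence (17) gives

$$|r_m|\,\tau_{2d-m}\le C^dd^{-2d},\qquad(d+1)\sum_m|r_m|^2\le C.$$

Substituting these bounds into (18), and using (6) and (13) for the term $\nu|\gamma|^2$, we find

$$\frac{2\beta}\pi s(1-\pi s)+C\beta^2(1-\pi s)^2+C^dd^{-4d}\in\mathbf C_{d+2}.$$

Multiply by $\pi^2/(2\beta)$ and add $(1-\pi s)^2$. Since $\pi s(1-\pi s)+(1-\pi s)^2=1-\pi s$ and $1\le\beta\le C\sqrt d$, the lemma follows. ∎
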